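# Paths of Solutions in $\mathbf P_0$ Box Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravindran and Gowda, building on work of Facchinei and of Gowda and Sznajder, showed that a nonempty bounded solution set of a box variational inequality with a continuous $\mathbf P_0$-function is connected. Their argument rests on weak univalence, which permits connected zero sets with no nonconstant path. We show that the $\mathbf P_0$-property rules this out. If such a problem has two solutions, then every neighborhood of every solution contains an arc of solutions parametrized by one of the coordinates. Neither boundedness nor differentiability is needed. For bounded solution sets in $R^n$, we show that deleting a point leaves at most $3^n-1$ components, and that this bound is attained. We also determine, up to homeomorphism, all locally connected one-dimensional continua that are solution sets in some $R^n$.

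## 1 Introduction

Let $K=K_1\times\cdots\times K_n$ be a product of nonempty closed intervals and let $f:R^n\to R^n$ be continuous. The *box variational inequality problem* BVI$(f,K)$ asks for a point $x\in K$ with

$$\langle f(x),y-x\rangle\ge 0\quad\text{for every } y\in K. \tag{1}$$

We write SOL$(f,K)$ for its solution set. The choice $K=R^n_+$ gives the nonlinear complementarity problem NCP$(f)$, and $K=R^n$ gives the equation $f(x)=0$. Following Moré and Rheinboldt [6], $f$ is called a $\mathbf P_0$-function if

$$\max_{x_i\ne y_i}\,(x_i-y_i)[f_i(x)-f_i(y)]\ge0\quad\text{whenever } x\ne y. \tag{2}$$

For a continuous $\mathbf P_0$-function, two facts about the shape of the solution set are well known:

(a) an isolated solution is the only solution;

(b) a nonempty bounded solution set is connected.

Facchinei [1] proved these for continuously differentiable complementarity problems. Gowda and Sznajder [4] traced them to *weak univalence*, the property of being a locally uniform limit of continuous one-to-one maps. Ravindran and Gowda [8] treated general boxes while extending the regularization theory of Facchinei and Kanzow [2]. The Aronszajn–Browder–Gupta theorem (see [3]) strengthens (b): the set is a decreasing intersection of compact contractible sets.

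None of this says whether one can *move* inside the solution set. We therefore ask:

*If a continuous $\mathbf P_0$ problem has more than one solution, must it have a nonconstant path of solutions?*

The answer is clear for monotone $f$, where the solution set is convex, and it follows from (a) for semialgebraic $f$. In general it cannot be deduced from weak univalence. The pseudo-arc, a compact connected set containing no arc, is the zero set of a weakly univalent map (Remark 1). Toland [9] has shown that the connected sets of global bifurcation theory can likewise contain no nonconstant path.

We answer the question affirmatively. Arcs of solutions, each a graph over one coordinate, come arbitrarily close to every solution (Theorem 1). Even for $C^\infty$ functions, however, a typical solution may lie on no arc (Remark 2).

We find further restrictions on bounded solution sets. They have a weak convexity property, from which we obtain the sharp bound $3^n-1$ on the number of components left by deleting a point (Theorem 2). A locally connected one-dimensional continuum is homeomorphic to a solution set exactly when it contains no circle, omits some star, and omits some binary tree (Theorem 3). To our knowledge, these results are new even for smooth $f$.

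From the earlier theory we use only (b). We apply it to many problems at once, replacing the Tikhonov term $\varepsilon x$ by separable nondecreasing terms that may have flat parts.

## 2 Preliminary results

A *continuum* is a nonempty compact connected metric space. It is *nondegenerate* if it has more than one point. We use two standard facts [7, Chapters IV and V].

(C1) Every sequence of continua in a compact subset of $R^n$ has a subsequence converging to a continuum in the Hausdorff metric.

(C2) Every point of a nondegenerate continuum lies in arbitrarily small nondegenerate subcontinua.

In Sections 2.1 and 2.2, $f$ is a continuous $\mathbf P_0$-function on $R^n$.

### 2.1 Separable regularizations

**Proposition 1**

*(a) If $K$ is bounded, then* SOL$(f,K)$ *is a continuum.*

*(b) Suppose $Q=(-L,L)^n$ meets $K$, and put $K'=K\cap\overline Q$. Then* SOL$(f,K')\cap Q=\,$SOL$(f,K)\cap Q$. *If* SOL$(f,K)$ *is a nonempty subset of $Q$, then* SOL$(f,K')=\,$SOL$(f,K)$.

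**Proof.** (a) The set is compact, and it is nonempty by Brouwer's theorem. A nonempty bounded solution set of a BVI with a continuous $\mathbf P_0$-function is connected [8, Corollary 4].

(b) By convexity, it suffices to test (1) with $y$ near $x$. This gives the first assertion. Under the last hypothesis, SOL$(f,K)$ is therefore a nonempty closed and open subset of the continuum SOL$(f,K')$. □

For the rest of Sections 2.1 and 2.2, $K$ is bounded and $Z:=\mathrm{SOL}(f,K)$. A *regularizer* is a map

$$\lambda(x)=(\lambda_1(x_1),\dots,\lambda_n(x_n))$$

in which each $\lambda_i:R\to R$ is continuous and nondecreasing. Since $f+\lambda$ is again a $\mathbf P_0$-function,

$$S(\lambda):=\mathrm{SOL}(f+\lambda,K)$$

is a continuum. Two observations will be used repeatedly. A point of $S(\lambda)$ remains a solution if we add to $\lambda$ a term vanishing at that point. Also, if $\lambda^k\to0$ uniformly on $K$, then every limit of points $x^k\in S(\lambda^k)$ lies in $Z$.

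**Proposition 2** *If $x\in S(\lambda)$ and $y\in S(\mu)$, then for every $i$,*

$$(x_i-y_i)[f_i(x)-f_i(y)]\le-(x_i-y_i)[\lambda_i(x_i)-\mu_i(y_i)]. \tag{3}$$

**Proof.** Test the inequality for $x$ at the point obtained from $x$ by replacing $x_i$ with $y_i$. Do the same with the roles exchanged, and add. □

For $\delta>0$ and $\eta\ge0$, call $\lambda_i$ *$(\delta,\eta)$-steep* if

$$\lambda_i(t)-\lambda_i(s)\ge\delta(t-s-\eta)\quad\text{for all } s\le t.$$

Adding a nondecreasing function preserves steepness. For a compact interval $J$, let $\Pi_J$ be the projection onto $J$ and put

$$\theta_J(s):=s-\Pi_J(s).$$

Both $\Pi_J$ and $\theta_J$ are nondecreasing, and $\theta_J$ vanishes on $J$. If $J$ has length at most $\eta$, then $\delta\theta_J$ is $(\delta,\eta)$-steep.

**Proposition 3** *For every $\delta>0$ there is an $\eta>0$ such that $\operatorname{diam}S(\lambda)\le\delta$ whenever all components of the regularizer $\lambda$ are $(\delta,\eta)$-steep.*

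**Proof.** Otherwise, taking $\eta=1/k$ and using (3), we find $x^k,y^k\in K$ with $\|x^k-y^k\|>\delta$ and

$$(x^k_i-y^k_i)[f_i(x^k)-f_i(y^k)]\le-\delta\,|x_i^k-y_i^k|\,\bigl(|x_i^k-y_i^k|-1/k\bigr)\quad\text{for all } i.$$

A limit pair satisfies $x\ne y$ and $(x_i-y_i)[f_i(x)-f_i(y)]\le-\delta(x_i-y_i)^2$ for all $i$. This contradicts (2). □

### 2.2 A linking property

We next vary the center of the Tikhonov term, as in the proximal point method (see [10] for the $\mathbf P_0$ case). For $z,a\in K$, define the closed set

$$W(z,a):=\{z\}\cup\{x:\ (x_i-z_i)(a_i-x_i)\ge0\ \text{ for some } i \text{ with } a_i\ne z_i\}.$$

**Proposition 4** *For $\varepsilon>0$ and $b\in K$, the problem with regularizer $\varepsilon(x-b)$ has a unique solution $\rho_\varepsilon(b)$. Moreover:*

*(a) The map $\rho_\varepsilon:K\to K$ is continuous and fixes each point of $Z$. Every neighborhood of $Z$ contains $\rho_\varepsilon(K)$ for small $\varepsilon$.*

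*(b) If $z\in Z$ and $a\in K$, then $\rho_\varepsilon$ maps the segment $[z,a]$ into $W(z,a)$.*

**Proof.** Uniqueness follows from (2) and (3). The map $\rho_\varepsilon$ has a closed graph and $K$ is compact, so it is continuous. The rest of (a) follows from the two observations in Section 2.1.

For (b), let $b\in[z,a]$ and suppose $x=\rho_\varepsilon(b)\ne z$. Apply (2) and (3) with $y=z$ and $\mu=0$. We get an index $i$ with $x_i\ne z_i$ and $(x_i-z_i)(x_i-b_i)\le0$. Thus $x_i$ lies between $z_i$ and $b_i$, hence between $z_i$ and $a_i$, and $a_i\neq z_i$. □

**Corollary 1** *For $z,z'\in Z$ and $a\in K$, there are continua $C,C'\subseteq Z$ with*

$$z\in C\subseteq W(z,a),\qquad z'\in C'\subseteq W(z',a),\qquad C\cap C'\ne\emptyset .$$

**Proof.** The continua $\rho_\varepsilon([z,a])$ and $\rho_\varepsilon([z',a])$ contain $z$ and $z'$ respectively, and they share the point $\rho_\varepsilon(a)$. Let $\varepsilon\to0$ along a sequence for which both continua and this point converge. □

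### 2.3 A supply of solution sets

Call a nonempty compact set $T\subseteq R^n$ a *tower* if, for every $x\in T$ and every $i$, the set

$$\{y_i:\ y\in T,\ y_j=x_j\text{ for all } j<i\} \tag{4}$$

is an interval, possibly a single point.

**Proposition 5** *For every tower $T$ there is a $C^\infty$ $\mathbf P_0$-function $f$ such that* SOL$(f,K)=T$ *for every box $K\supseteq T$.*

**Proof.** Choose $L$ with $T\subseteq(-L,L)^n$. Let $T_i\subseteq R^i$ be the projection of $T$ onto the first $i$ coordinates, and let $e_i$ be the $i$th unit vector. Every closed set is the zero set of a nonnegative $C^\infty$ function. Take such functions $u_i$ and $v_i$ on $R^i$ with zero sets $T_i-R_+e_i$ and $T_i+R_+e_i$ respectively, and put

$$f_i(x)=\int_{-L}^{x_i}u_i(x_1,\dots,x_{i-1},s)\,ds-\int_{x_i}^{L}v_i(x_1,\dots,x_{i-1},s)\,ds .$$

This function depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$. Hence (2) holds at the first index where $x$ and $y$ differ.

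Suppose $(x_1,\dots,x_{i-1})\in T_{i-1}$, a vacuous condition for $i=1$. Let $[\alpha,\beta]\subseteq K_i$ be the corresponding interval (4). Then $f_i(x)$ is negative for $x_i<\alpha$, zero for $\alpha\le x_i\le\beta$, and positive for $x_i>\beta$. In particular $f$ vanishes on $T$. Conversely, if $x$ solves (1), these signs force $x_i\in[\alpha,\beta]$. Induction on $i$ gives $x\in T$. □

**Remark 1** For comparison, every nondegenerate plane continuum $X$ with connected complement is the zero set of a weakly univalent map. We recall the classical construction. Let $\varphi$ map the complement of $X$ conformally onto $\{|\zeta|>1\}$, fixing $\infty$. Put $g=(1-1/|\varphi|)\varphi$ off $X$ and $g=0$ on $X$. By the Schoenflies theorem, the restriction of $g$ to $\{|\varphi|\ge1+1/k\}$ extends to a homeomorphism of the plane, and this homeomorphism is within $2/k$ of $g$.

This applies to the pseudo-arc and to a planar copy of any dendrite (see [7]). Thus the topological restrictions proved below fail for weakly univalent maps already in $R^2$.

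## 3 The Main Results

**Definition 1** *A* coordinate arc *is a set $\gamma(J)$, where $J$ is a compact interval of positive length, $\gamma:J\to R^n$ is continuous, and $\gamma_l(t)=t$ on $J$ for some index $l$.*

**Theorem 1** *Let $f$ be a continuous $\mathbf P_0$-function and let $K$ be any box. If* SOL$(f,K)$ *has at least two points, then* SOL$(f,K)\cap U$ *contains a coordinate arc for every open set $U$ that meets* SOL$(f,K)$.

The idea is to regularize as strongly as possible while keeping two solutions apart. If the limiting solution set is not a graph over a suitable coordinate, we can force that coordinate to agree on all later pairs. This cannot happen for every coordinate.

**Proof.** Choose a cube $Q$ containing two solutions and a point of SOL$(f,K)\cap U$. By Proposition 1, we may replace $K$ with $K\cap\overline Q$ and $U$ with $U\cap Q$. Then $K$ is bounded, $Z=\mathrm{SOL}(f,K)$ is a nondegenerate continuum, and $Z\cap U$ has at least two points.

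*Step 1: witnesses.* A *witness* is a sequence $\omega=(\lambda^k,p^k,q^k)_{k\in N}$, indexed by an infinite set $N$ of positive integers, such that

- the $\lambda^k$ are regularizers tending to $0$ uniformly on $K$;
- $p^k,q^k\in S(\lambda^k)$;
- $p^k\to p$ and $q^k\to q$, where $p,q\in U$ and $p\ne q$.

Witnesses exist: take $\lambda^k=0$ and two points of $Z\cap U$.

A witness $(\mu^k,a^k,b^k)_{k\in N'}$ *refines* $\omega$ if $N'\subseteq N$ and $\mu^k-\lambda^k$ is a regularizer for each $k\in N'$. No relation between the points of the two witnesses is required. Refinement is reflexive and transitive, and it includes passing to a subsequence.

An index $i$ is *locked* for $\omega$ if the two limit points of every refinement of $\omega$ have the same $i$th coordinate. A locked index stays locked under refinement. Choose a witness $\omega$ whose set $I$ of locked indices has the largest possible cardinality.

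*Step 2: steep indices.* Put $\eta_k=\max_{i\in I}|p_i^k-q_i^k|$, with $\eta_k=0$ if $I$ is empty. Since $\omega$ refines itself, $\eta_k\to0$. Apply Proposition 3 with $\delta=1,\frac12,\frac13,\dots$ and pass to a subsequence. We obtain positive numbers $\delta_k\to0$ such that

$$\operatorname{diam}S(\mu)\le\delta_k\quad\text{whenever all components of the regularizer } \mu \text{ are } (\delta_k,\eta_k)\text{-steep}. \tag{5}$$

The numbers $\delta_k$ and $\eta_k$ are now fixed.

Call $i$ *steep* for a refinement $(\mu^k,a^k,b^k)_{k\in N'}$ of $\omega$ if $\mu_i^k$ is $(\delta_k,\eta_k)$-steep for every $k\in N'$. A steep index stays steep under further refinement.

Some refinement makes all indices of $I$ steep. Indeed, for $i\in I$, add $\delta_k\theta_J$ to $\lambda^k_i$, where $J$ is the interval with ends $p_i^k$ and $q_i^k$. The added terms vanish at $p^k$ and $q^k$ and tend to $0$ uniformly on $K$.

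Among the refinements of $\omega$ in which all indices of $I$ are steep, choose one whose set $V$ of steep indices has the largest cardinality. Call it $\omega'$, and denote its regularizers by $\kappa^k$. By (5), $V\ne\{1,\dots,n\}$. Fix $l\notin V$. Then

$$l\notin I,\quad\text{and } l \text{ is not steep for any refinement of } \omega'. \tag{6}$$

*Step 3: the limiting continuum.* By (C1), we may assume that $S(\kappa^k)$ converges to a continuum $C\subseteq Z$. It contains the two limit points of $\omega'$, so by (C2) there is a nondegenerate continuum $C_0\subseteq C\cap U$.

If $x\mapsto x_l$ is one-to-one on $C_0$, it maps $C_0$ homeomorphically onto an interval of positive length. Then $C_0$ is the required coordinate arc.

Suppose instead that $u,v\in C_0$ are distinct and $u_l=v_l=c$. Choose $u^k,v^k\in S(\kappa^k)$ converging to $u,v$. Let $J_k$ be the interval with ends $u_l^k$ and $v_l^k$. These intervals converge to $\{c\}$, and

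$$\omega'':=\bigl(\kappa^k+\delta_k\theta_{J_k}(x_l)e_l,\ u^k,\ v^k\bigr)$$

is a refinement of $\omega'$. We show that $l$ is locked for $\omega''$. Since $l\notin I$, this contradicts the choice of $\omega$.

*Step 4: the index $l$ is locked.* If it is not, some refinement $(\mu^k,a^k,b^k)$ of $\omega''$ has limit points $a,b$ with $a_l\ne b_l$. We may assume $a_l\ne c$. Choose

$$0<r<\min\{\|a-b\|,\ |a_l-c|\}$$

so small that the closed ball of radius $r$ about $a$ lies in $U$.

The set $S(\mu^k)$ is connected. For large $k$, it therefore contains a point $y^k$ with $\|y^k-a^k\|=r$. Along a subsequence, $y^k\to y$, where $y\in U$ and $\|y-a\|=r$. The numbers $a_l$ and $y_l$ lie strictly on the same side of $c$. After discarding finitely many $k$, we thus have

$$\Pi_{J_k}(a^k_l)=\Pi_{J_k}(y_l^k)=:c_k .$$

Put

$$\nu^k:=\mu^k+\delta_k\,[\Pi_{J_k}(x_l)-c_k]\,e_l .$$

The added term is a regularizer, vanishes at $a^k$ and $y^k$, and tends to $0$ uniformly. Hence $(\nu^k,a^k,y^k)$ refines $\omega'$. Now $\nu_l^k(s)$ is the sum of a nondecreasing function and

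$$\delta_k\theta_{J_k}(s)+\delta_k[\Pi_{J_k}(s)-c_k]=\delta_k(s-c_k).$$

So $l$ is steep for this refinement, contrary to (6). This proves that $l$ is locked, and the theorem follows. □

**Remark 2** Theorem 1 cannot provide an arc *through* each solution, even for $C^\infty$ functions in the plane. We use a classical condensation of the sine curve. Enumerate the rationals in $[0,1]$ as $r_1,r_2,\dots$. Put $s(t)=\{\sin(1/t)\}$ for $t\ne0$ and $s(0)=[-1,1]$. The compact set

$$T=\Bigl\{(t,y):\ 0\le t\le1,\ \ y\in\sum_k2^{-k}s(t-r_k)\Bigr\}$$

has a segment above each rational and one point above each irrational. It is a tower, and hence a solution set.

All terms of the sum except the $k$th form a function that is continuous at $r_k$. So the full sum has no one-sided limit at $r_k$ along the irrationals. Suppose a path in $T$ had a nonconstant first coordinate. After restricting and possibly reversing it, we may assume that this coordinate runs from some $r_k$ to a larger value. Continuity at the last time it equals $r_k$ would produce such a one-sided limit.

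Every path in $T$ is therefore vertical. The points with irrational first coordinate form a dense $G_\delta$ subset of $T$ and lie on no arc.

Nor need any arc of solutions be rectifiable, since the graph of a continuous nowhere differentiable function on $[0,1]$ is a tower.

We turn to bounded solution sets. A continuum is *decomposable* if it is the union of two proper subcontinua.

**Theorem 2** *Let $f$ be a continuous $\mathbf P_0$-function on $R^n$, and suppose that $Z=\mathrm{SOL}(f,K)$ is bounded and has at least two points.*

*(a) Any two distinct points $z,z'\in Z$ lie in a continuum $C\subseteq Z$ such that*

$$\max_{z_i\ne z_i'}\,(x_i-z_i)(z_i'-x_i)\ge0\quad\text{for all } x\in C. \tag{7}$$

*(b) For every $w\in Z$, the set $Z\setminus\{w\}$ has at most $3^n-1$ components. For each $n$, this bound is attained by a problem with a $C^\infty$ $\mathbf P_0$-function.*

*(c) $Z$ is decomposable.*

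**Proof.** By Proposition 1(b), we may assume that $K$ is bounded.

(a) Apply Corollary 1 with $a=z'$. Then $C'=\{z'\}$, so $z'\in C$, and the inclusion $C\subseteq W(z,z')$ gives (7).

(b) Suppose that $z,z'\in Z\setminus\{w\}$ are distinct and that $z-w$ and $z'-w$ have the same sign vector in $\{-1,0,1\}^n\setminus\{0\}$. Whenever $z_i\ne z_i'$, both numbers lie strictly on the same side of $w_i$. So $x=w$ violates (7). We conclude:

$$\text{among any } 3^n \text{ points of } Z\setminus\{w\}, \text{ two lie in a subcontinuum of } Z \text{ that misses } w. \tag{8}$$

This gives the bound.

To attain it, let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. Take $K=[-1,1]^n$ and

$$f_i(x)=x_i\sum_{j=1}^n x_j^2\,\psi(x_i^2-x_j^2).$$

We verify (2). Given $x\ne y$, choose $i$ to minimize $\min\{|x_i|,|y_i|\}$ among the indices with $x_i\ne y_i$. By symmetry, assume $|y_i|\le|x_i|$. If $x_iy_i\le0$, the product in (2) is nonnegative because $f_i$ is a nonnegative multiple of the $i$th coordinate.

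Otherwise $x_i$ and $y_i$ have the same sign and $|y_i|<|x_i|$. A nonzero term in the sum for $f_i(y)$ has $|y_j|<|y_i|$, and hence $x_j=y_j$ by the choice of $i$. The corresponding term for $x$ is at least as large. Thus $|f_i(x)|\ge|f_i(y)|$, and the product is again nonnegative.

Testing (1) at $0$ shows that a solution satisfies

$$\sum_{i,j}x_i^2x_j^2\,\psi(x_i^2-x_j^2)=0,$$

so its nonzero coordinates have equal absolute values. Conversely, $f$ vanishes at all such points. The solution set is therefore the union of the $3^n-1$ segments $[0,\sigma]$ with $\sigma\in\{-1,0,1\}^n\setminus\{0\}$. These segments meet only at $0$.

(c) A nondegenerate indecomposable continuum has uncountably many pairwise disjoint composants [7, Chapter XI]. It thus has an infinite subset of which no two points lie in a proper subcontinuum. This contradicts (8). □

Our last theorem settles the case of locally connected curves.

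**Definition 2** *The* star *$Y_d$, $d\ge3$, is the union of $d$ arcs meeting only at a common end. The* binary tree *$B_h$, $h\ge0$, is the complete rooted binary tree with $2^h$ leaves, regarded as a topological space. A space* omits *one of these if it contains no homeomorphic copy of it.*

A *dendrite* is a locally connected continuum containing no simple closed curve. We use the following facts about a dendrite $X$ [7, Chapter X].

(D1) Subcontinua of $X$ are dendrites. Distinct points $x,y$ are joined by a unique arc $xy$, and every subcontinuum containing $x$ and $y$ contains $xy$.

(D2) If $A$ is a subcontinuum, then the components of $X\setminus A$ are open, there are countably many of them, and each has exactly one boundary point. The map that fixes $A$ and sends each component to its boundary point is continuous.

**Theorem 3** *For a locally connected continuum $X$ of topological dimension one, the following are equivalent.*

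*(i) $X$ is homeomorphic to* SOL$(f,K)$ *for some $n$, some box $K\subseteq R^n$, and some continuous $\mathbf P_0$-function $f$.*

*(ii) $X$ is a dendrite that omits some star $Y_d$ and some binary tree $B_h$.*

*(iii) $X$ is homeomorphic to the solution set of* NCP$(f)$ *for a $C^\infty$ $\mathbf P_0$-function $f$ on some $R^n$.*

*If (i) holds in $R^n$, then (ii) holds with $d=3^n$ and $h=(n+2)!$.*

**Proof.** The implication (iii) $\Rightarrow$ (i) is trivial.

(ii) $\Rightarrow$ (iii): By Lemma 2 of the Appendix, $X$ is homeomorphic to a tower. Translate it into the nonnegative orthant and apply Proposition 5.

(i) $\Rightarrow$ (ii): The set $Z=\mathrm{SOL}(f,K)$ is compact, so we may assume that $K$ is bounded.

Suppose $\Gamma\subseteq Z$ is a simple closed curve. In a compact metric space of dimension one, every continuous map from a closed subset into a circle extends to the whole space [5, Theorem VI 4]. So there is a retraction of $Z$ onto $\Gamma$. It extends to a neighborhood of $Z$ in $R^n$, because a circle is an absolute neighborhood retract. Composing with $\rho_\varepsilon$ for small $\varepsilon$ gives, by Proposition 4(a), a retraction of the convex set $K$ onto $\Gamma$. This is impossible, so $Z$ is a dendrite.

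By (D1), a subcontinuum containing two tips of a star in $Z$ contains its center. Hence (8) shows that $Z$ omits $Y_{3^n}$.

For binary trees, we prove the following claim by induction on $m$. The case $m=n$ finishes the proof.

*Claim. If $Z$ contains a copy of $B_h$ whose leaves agree in all coordinates outside a set $M$ of $m$ indices, then $h+1\le(m+2)!$.*

For $m=0$ there can be only one leaf, so $h=0$. Let $m\ge1$. We may assume $h\ge m+1$. Consider the $2^{m+1}$ vertices at depth $m+1$.

Suppose that each such vertex $w$ has, in its subtree, a leaf $z$ with $z_i\ne w_i$ for all $i\in M$. Then two of these pairs, $(w,z)$ and $(w',z')$ with $w\ne w'$, have the same signs:

$$\sigma_i:=\operatorname{sgn}(z_i-w_i)=\operatorname{sgn}(z_i'-w_i')\in\{-1,1\}\quad(i\in M).$$

Define $a\in K$ by

$$\sigma_ia_i=\max\{\sigma_iz_i,\sigma_iz_i'\}\quad(i\in M),\qquad a_i=z_i=z_i'\quad(i\notin M).$$

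For $i\in M$ we have $\sigma_iw_i<\sigma_iz_i\le\sigma_ia_i$, so $w\notin W(z,a)$. Likewise $w'\notin W(z',a)$.

Let $C$ and $C'$ be given by Corollary 1, so that $w\notin C$ and $w'\notin C'$. The continuum $C\cup C'$ contains the arc $zz'$, which passes through $w$ and then through $w'$. Hence $w\in C'$. But then $C'$ contains the arc $wz'$, and so contains $w'$, a contradiction.

Thus there is a vertex $w$ at depth $m+1$ such that each leaf $z$ of its subtree has $z_i=w_i$ for some $i\in M$. Color each leaf by such an $i$. The subtree has height $h-m-1$. By Lemma 1 of the Appendix, it contains a copy of $B_{h'}$ whose leaves all have one color $i$, with $m(h'+1)\ge h-m$. These leaves agree outside $M\setminus\{i\}$, so $h'+1\le(m+1)!$ by induction. Therefore

$$h+1\le m\,(m+1)!+m+1\le(m+2)!\,. \qquad □$$

Taking $K=R^n_+$ in Theorems 1 and 2 gives the following strengthening of the connectedness results quoted in the Introduction.

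**Corollary 2** *Let $f$ be a continuous $\mathbf P_0$-function on $R^n$ such that* NCP$(f)$ *has more than one solution.*

*(a) The union of the coordinate arcs of solutions is dense in the solution set.*

*(b) If the solution set is bounded, then it is a decomposable continuum, and deleting one point from it leaves at most $3^n-1$ components.*

## 4 Appendix

The first lemma is a well-known partition property of binary trees. We include its short proof.

**Lemma 1** *If the leaves of $B_h$ are colored with $m$ colors, then $B_h$ contains a copy of $B_{h'}$ with $m(h'+1)\ge h+1$ whose leaves are leaves of $B_h$ of a single color.*

**Proof.** Consider only copies that descend from their own root. For a color $c$, let $r_c$ be the largest $r$ for which some copy of $B_{r-1}$ has all its leaves among the leaves of color $c$. Put $r_c=0$ if the color is absent. We show by induction that $\sum_c r_c\ge h+1$. This is clear for $h=0$.

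Let $r'_c$ and $r''_c$ be the corresponding numbers for the two subtrees below the root. Each family sums to at least $h$, and $r_c\ge\max\{r_c',r_c''\}$. If the families differ, the sum of the maxima is at least $h+1$. If they agree, choose $c$ with $r'_c\ge1$. Joining the two copies at the root gives $r_c\ge r_c'+1$. □

**Lemma 2** *A dendrite that omits $Y_d$ and $B_h$ is homeomorphic to a tower.*

**Proof.** For $r\ge1$, a *planted $r$-tree* is a copy of $B_{r-1}$ with an extra arc, the *stem*, attached at its root. Its *base* is the free end of the stem. The *rank* of a dendrite $X$ with root $o$ is the largest $r$ for which $X$ contains a planted $r$-tree based at $o$. A single point has rank $0$. If $X$ omits $B_h$, its rank is at most $h$.

Put $N_0=0$ and $N_r=d(1+N_{r-1})$. We show by induction that a rooted dendrite of rank at most $r$ that omits $Y_d$ is homeomorphic to a tower in $R^{N_r}$, with the root sent to $0$. The case $r=0$ is trivial.

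Let $r\ge1$. The set $X\setminus\{o\}$ has fewer than $d$ components. It suffices to realize the closure of each as a tower in $R^{1+N_{r-1}}$, with $o$ sent to $0$. We can then place these towers in separate blocks of coordinates, and their union is a tower. Indeed, each set (4) is $\{0\}$ if an earlier block is nonzero, and otherwise it is the corresponding set for the current block. So assume that $X\setminus\{o\}$ is nonempty and connected. Then $o$ is not an interior point of any arc.

Write $x\le y$ if $x\in oy$, where $oo=\{o\}$. Let $X^x=\{y:y\ge x\}$, a dendrite with root $x$. Let $P$ be the set of $x$ for which $X^x$ has rank at least $r$.

We claim that $P$ is totally ordered. If $x,y\in P$ were incomparable, the arcs $ox$ and $oy$ would part at a point different from $o$, $x$ and $y$. Together with planted $r$-trees in $X^x$ and $X^y$, they would form a planted $(r+1)$-tree based at $o$. This is impossible.

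The compact sets $X^x$, $x\in P$, are therefore nested. Choose $e\ne o$ in their intersection, taking any $e\neq o$ if $P\subseteq\{o\}$. Then $P\subseteq oe$.

Identify $oe$ with $[0,1]$, with $o=0$, and let $\pi:X\to[0,1]$ be the retraction in (D2). Each fiber $X_t=\pi^{-1}(t)$ is a dendrite with root $t$. Its rank is less than $r$: otherwise an interior point of the stem of a planted $r$-tree based at $t$ would belong to $P\setminus oe$.

Only countably many fibers are nondegenerate, say $X_{t_1},X_{t_2},\dots$. By induction and scaling, there is a homeomorphism $g_j$ of $X_{t_j}$ onto a tower in $R^{N_{r-1}}$, with $g_j(t_j)=0$ and $\|g_j\|\le2^{-j}$. Extend $g_j$ by zero to $X$. The extension is continuous, since $X_{t_j}$ is closed and $X_{t_j}\setminus\{t_j\}$ is open. Hence

$$x\mapsto\Bigl(\pi(x),\ \sum_j g_j(x)\Bigr)$$

is continuous and one-to-one, and it sends $o$ to $0$. Its image is compact and projects onto $[0,1]$, and every section over a point of $[0,1]$ is a tower. The image is therefore a tower. □

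**Concluding remarks** A $\mathbf P_0$ problem stays in its class under every separable nondecreasing perturbation. This yields information about its solution set that weak univalence alone cannot give.

Our classification covers only locally connected continua of dimension one, and we do not claim that the height $(n+2)!$ in Theorem 3 is optimal. We do not know whether every compact contractible polyhedron is homeomorphic to a solution set. The dunce hat is a natural first case.
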